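# An elementary proof of conditional hardness for the Discrete Gauss Transform

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The *Discrete Gauss Transform (DGT)* places a Gaussian at each of $n$ source points in $d$ dimensions and asks for their average at each of $n$ query points. Such sums appear in solvers for the heat equation and in kernel density estimation. Direct summation is quadratic in $n$. The *Fast Gauss Transform* [GS91] achieves additive error $\varepsilon$ in time $n(\log\frac1\varepsilon)^{O(d)}$, which is linear in $n$ but exponential in the dimension.

Axiotis, Makelov and Yuan [AMY] showed that much of this dependence on the dimension is forced by the Orthogonal Vectors (**OV**) conjecture. Their main result (Corollary 4.7 there) excludes running time
$$O\Big(n^{2-\delta}\big(\log\tfrac1\varepsilon\big)^{d^{1/2-\eta}}\Big)$$
for all $\delta,\eta>0$, when $d$ lies between $6^{\omega(\log^* n)}$ and $o(\log n)$. The proof passes through Hopcroft's problem and bichromatic closest pair, and rests on Chen's recursive Chinese remainder encoding [Che18]. The more recent alternative to that encoding [SXY26] rests on algebraic number theory.

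We give a direct proof that needs neither. We write Boolean vectors as integers in a *constant* base, and cancel the interference between neighbouring digits by expanding a product and dropping its small terms. The only estimate we take from elsewhere is the entropy bound for sums of binomial coefficients.

The short proof also gives more. Assuming the **OV** conjecture, the bound above holds with exponent $d^{1-\eta}$ for every efficiently computable dimension between $\omega(1)$ and $O(\log n)$ (Corollary 4.6). For $d\le\log n/\log\log n$, even the exponent $\kappa d$ is impossible once $d\ge d_0$, where $\kappa>0$ and $d_0$ depend only on $\delta$ (Corollary 4.5). In that range, the exponent of the Fast Gauss Transform is therefore optimal up to a constant factor.

## 2 Preliminaries

Logarithms are to base 2, norms are Euclidean, and $\chi(z)=\exp(2\pi i z)$. We identify a Boolean vector with its support. Our reductions start from the following problem.

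**Problem 2.1** (Orthogonal Vectors)**.** For sets $X,Y\subseteq\{0,1\}^m$ of size $n$, decide whether some $x\in X$ and $y\in Y$ satisfy $\langle x,y\rangle=0$.

We denote it by $\mathbf{OV}(n,m)$.

**Conjecture 2.2** (**OV** conjecture)**.** For each $\delta>0$ there is a $c\ge1$ for which $\mathbf{OV}(n,\lceil c\log n\rceil)$ has no $O(n^{2-\delta})$-time algorithm.

This is our only assumption; in particular, we do not assume the Strong Exponential Time Hypothesis. Our single intermediate problem is a counting problem.

**Problem 2.3** (Inner product counting)**.** The input consists of sets $P,Q\subseteq\{0,\dots,M-1\}^\ell$, each of size at most $n$. For every $p\in P$ and every residue $j$ modulo $M$, output the number of $q\in Q$ with $\langle p,q\rangle\equiv j \pmod M$.

We denote it by $\mathbf{Count}(n,\ell,M)$. The target problem is the same as in [AMY].

**Problem 2.4** (Approximate Gauss transform)**.** The input consists of a set $V\subseteq\mathbb Z^d$ of $n$ sources, a set $U\subseteq\mathbb Z^d$ of $n$ queries, and $0<\varepsilon\le\frac12$. For every $u\in U$, output a number $\widehat F(u)$ within $\varepsilon$ of
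$$F(u)=\frac1n\sum_{v\in V}e^{-\|u-v\|^2}.$$

We denote it by $\mathbf{GT}(n,d,\varepsilon)$. A reduction has to know which dimension to produce, so, as usual, dimensions $d=d(n)$ are taken to be computable in $O(n)$ time. Our running times include the cost of finite-precision arithmetic. The exponentials and roots of unity we need can be computed in time polynomial in the number of bits.

Finally, if $H$ is the binary entropy function and $0<\beta\le\frac12$, then an $m$-element set has at most $2^{H(\beta)m}$ subsets of size at most $\beta m$.

## 3 Previous work

This section describes the earlier routes to the theorem and the ideas we borrow. None of these results is used in our proofs.

### 3.1 The reductions of Williams and Chen

Williams [Wil18] reduces **OV** to Hopcroft's problem, which is **OV** over the integers. He packs a block of bits into one integer by Chinese remaindering, with one prime per bit. The primes grow with the block length, and this restricts the method to dimensions above roughly $\log\log n$. Chen [Che18] applies the packing recursively and reaches dimension $2^{O(\log^* n)}$.

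The proof in [AMY] follows Chen's reduction with Williams' reduction to bichromatic closest pair, which squares the dimension. It then detects a closest pair by scaling all points by about $\sqrt{\log n}$. The squaring is the reason for the exponent $d^{1/2-\eta}$. Alman, Chu, Schild and Song [ACSS20] prove related lower bounds for kernel matrix-vector products in similarly low dimension.

### 3.2 The reduction of Saha, Xu and Ye

Saha, Xu and Ye [SXY26] prove that Hopcroft's problem and bichromatic closest pair are **OV**-hard in every efficiently computable superconstant dimension. They replace the rational primes with prime ideals in number fields of large degree in which small primes split completely. In $O(\ell)$ dimensions their coordinates have $O(m\log\ell/\sqrt\ell)$ bits, where $m$ is the **OV** dimension. Ours will have $O(m/\ell)$ bits before scaling.

### 3.3 Fourier sums and distance counts

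The closest precedent for our encoding is due to Bringmann, Kapralov, Makarov, Nakos, Yagudin and Zandieh [BKM+21]. They reduce **OV** to the non-equispaced Fourier transform by using bits as the digits of times and frequencies. They can separate the digits with a very large base, whereas we need a constant one.

Rounding a frequency and repairing the error with a truncated expansion is a standard way to compute nonuniform Fourier transforms; see Ruiz-Antolín and Townsend [RT18]. Lemma 4.2 is the classical fact that a character can approximate arbitrary phases along a lacunary sequence; see [GH13]. Alman and Guan [AG24] recover the number of points at each distance from accurate kernel sums. Lemma 4.1 does the same, using the scaling from [AMY].

What we add is the observation that, with a constant base, the repair needs only a small power of $n$ terms.

## 4 The hardness of the Gauss transform

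We reduce **OV** to **Count**, and **Count** to **GT**, starting with the second reduction.

### 4.1 From inner product counting to the Gauss transform

An accurate value of the transform lists, like the digits of a number, how many sources lie at each distance from the query.

**Lemma 4.1.** Let $n,M\ge2$ and $d\ge\ell\ge1$. Then $\mathbf{Count}(n,\ell,M)$ reduces to one instance of $\mathbf{GT}(n,d,2^{-L})$, where
$$M\le L\le32\,\ell^3M^6\log n .$$
The reduction takes time $O(n(dL)^a)$ for an absolute constant $a\ge1$, and the coordinates it produces have $O(\log(nL))$ bits.

*Proof.* Put $K=\ell M^2$ and $R=\ell K^2M^2=\ell^3M^6$. For $p\in P$ and $q\in Q$, the integer
$$r=\|Kp-q\|^2=K^2\|p\|^2-2K\langle p,q\rangle+\|q\|^2$$
is less than $R$. Since $0\le\|q\|^2<K$, we have
$$\langle p,q\rangle=\left\lceil\frac{K^2\|p\|^2-r}{2K}\right\rceil .$$
It therefore suffices to find, for each $p$ and each $r<R$, the number $h_r$ of $q\in Q$ with $\|Kp-q\|^2=r$.

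Bring $Q$ up to size $n$ by adding points $(-j,0,\dots,0)$ with $j=R,R+1,\dots$. Their squared distance from every $Kp$ is at least $R$, so $h_0,\dots,h_{R-1}$ do not change. Set
$$\lambda=\big\lceil\sqrt{\log 8n}\,\big\rceil,\qquad z=e^{-\lambda^2}\le\frac1{8n},\qquad L=2\lambda^2R .$$
Then $2^{-L}\le z^R$, and $\lambda^2\le16\log n$ gives the bound on $L$. Use the points $\lambda q$ as sources and the points $\lambda Kp$ as queries. Add dummy queries until there are $n$, and append zero coordinates to reach dimension $d$.

Fix a query $u=\lambda Kp$. We have $nF(u)=\sum_{j\ge0}h_jz^j$ and $\sum_jh_j=n$. Suppose that $r<R$ and that $h_0,\dots,h_{r-1}$ are known. Then
$$z^{-r}\Big(n\widehat F(u)-\sum_{j<r}h_jz^j\Big)=h_r+\sum_{j>r}h_jz^{j-r}+nz^{-r}\big(\widehat F(u)-F(u)\big).$$
Each of the last two terms has absolute value at most $nz\le\frac18$. So we obtain $h_r$ by evaluating the left side to within $\frac18$ and rounding to the nearest integer.

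**Running time:** There are $R\le L$ roundings per query. Since $n$ and $z^{-r}$ are at most $2^L$, arithmetic with $O(L)$ bits suffices. □

### 4.2 Packing bits in a constant base

Multiplying a fraction by $B$ shifts its base-$B$ digits. One fraction can therefore store many phases, each to accuracy $1/B$.

**Lemma 4.2.** Let $B\ge2$ and $\ell,s\ge1$ be integers, and put $m=\ell s$ and $M=B^s$. There is an injection $g:\{0,1\}^m\to\{0,\dots,M-1\}^\ell$ with the following property. For every $\theta\in[0,1)^m$ there are $p\in\{0,\dots,M-1\}^\ell$ and $\varphi\in[0,1)^m$ such that $\|\theta-\varphi\|_\infty<1/B$ and
$$\langle p,g(y)\rangle/M\equiv\langle\varphi,y\rangle\pmod 1\qquad\text{for all }y\in\{0,1\}^m .$$
The map $g$, and for rational $\theta$ also $p$ and $\varphi$, are computable in polynomial time.

*Proof.* First let $\ell=1$. Put $a_j=\lfloor B\theta_j\rfloor$, and define, in base $B$,
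$$g(y)=\sum_{j=1}^s y_jB^{j-1},\qquad \frac pM=0.a_1a_2\ldots a_s,\qquad \varphi_j=0.a_ja_{j+1}\ldots a_s .$$
Both $\theta_j$ and $\varphi_j$ lie in $[a_j/B,(a_j+1)/B)$. Moreover $B^{j-1}p/M\equiv\varphi_j\pmod1$. Multiplying this congruence by $y_j$ and summing over $j$ proves the claim.

For general $\ell$, do this on each of $\ell$ blocks of $s$ coordinates and add the congruences. □

### 4.3 From OV to inner product counting

The next lemma is the heart of the proof. The base $B$ in it does not depend on $n$ or $\ell$.

**Lemma 4.3.** For all $c\ge1$ and $\gamma>0$ there is an integer $B\ge2$ with the following property. If $n\ge4$ and $1\le\ell\le\log n$, then $\mathbf{OV}(n,\lceil c\log n\rceil)$ reduces in time $O(n^{1+\gamma}M)$ to $O(n^\gamma)$ instances of $\mathbf{Count}(n,\ell,M)$, where $2\le M\le B^{(c+1)\log n/\ell}$.

*Proof.* Choose $\beta\in(0,\frac12)$ with $(c+1)H(\beta)\le\gamma/2$, and then choose $B$ with $(2\pi/B)^\beta\le\frac18$. Put $s=\lceil c\log n/\ell\rceil$, $m=\ell s$ and $M=B^s$, so that $c\log n\le m\le(c+1)\log n$. Pad the input vectors with zeros to length $m$, and take $g$ from Lemma 4.2.

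For each $x\in X$ we will compute the number $N(x)$ of $y\in Y$ orthogonal to $x$. Since $0\le\langle x,y\rangle\le m$, summing over the $(m+1)$-th roots of unity gives
$$N(x)=\frac1{m+1}\sum_{t=0}^m\ \sum_{y\in Y}\chi\Big(\frac{t\langle x,y\rangle}{m+1}\Big).\tag{1}$$

Fix $x$ and $t$. Apply Lemma 4.2 to $\theta=tx/(m+1)$ to obtain $p=p(x,t)$ and $\varphi$. Define
$$\rho_j=\chi(\theta_j-\varphi_j)-1,\qquad \rho_S=\rho_S(x,t)=\prod_{j\in S}\rho_j ,$$
and note that $|\rho_j|\le2\pi/B<1$. For every Boolean vector $y$,
$$\chi(\langle\theta,y\rangle)=\chi(\langle\varphi,y\rangle)\prod_{j\in y}(1+\rho_j)=\chi\Big(\frac{\langle p,g(y)\rangle}M\Big)\sum_{S\subseteq y}\rho_S.\tag{2}$$
The terms with $|S|>\beta m$ have total absolute value at most
$$2^m(2\pi/B)^{\beta m}\le4^{-m}\le n^{-2}.$$
Drop these terms, substitute (2) into (1), and exchange the sums over $y$ and $S$. We find that $N(x)$ is within $1/n\le\frac14$ of
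$$\frac1{m+1}\sum_{t=0}^m\ \sum_{|S|\le\beta m}\rho_S(x,t)\sum_{y\in Y:\ S\subseteq y}\chi\Big(\frac{\langle p(x,t),g(y)\rangle}M\Big).\tag{3}$$

For each pair $(t,S)$ in (3), solve **Count** on
$$P_t=\{p(x,t):x\in X\},\qquad Q_S=\{g(y):y\in Y,\ S\subseteq y\}.$$
For every $x$, the innermost sum in (3) equals $\sum_{j=0}^{M-1}n_j\,\chi(j/M)$, where $n_0,\dots,n_{M-1}$ are the counts returned for $p(x,t)$. Evaluating (3) to within $\frac18$ and rounding now gives $N(x)$. An orthogonal pair exists exactly when some $N(x)$ is positive.

**Running time:** There are at most $2^{H(\beta)m}\le n^{\gamma/2}$ sets $S$, and hence $O(n^{\gamma/2}\log n)$ instances. For each $x$, expression (3) becomes a sum of $O(Mn^{\gamma/2}\log n)=n^{O(1)}$ terms of absolute value at most $n$, so $O(\log n)$ bits of precision suffice. Building the instances and evaluating the sums takes time $n^{1+\gamma/2}M(\log n)^{O(1)}=O(n^{1+\gamma}M)$. □

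### 4.4 The lower bounds

Composing the two reductions gives the following unconditional statement.

**Lemma 4.4.** For all $c\ge1$ and $\gamma>0$ there is a $C\ge1$ with the following property. If $n\ge4$, $1\le\ell\le\log n/\log\log n$ and $d\ge\ell$, then $\mathbf{OV}(n,\lceil c\log n\rceil)$ reduces in time $O(n^{1+\gamma}(dL)^a)$ to $O(n^\gamma)$ instances of $\mathbf{GT}(n,d,2^{-L})$, where $L\le n^{C/\ell}$.

*Proof.* Apply Lemma 4.3, and then apply Lemma 4.1 to each instance. The bound on $\ell$ implies that $2$, $\ell$ and $\log n$ are all at most $n^{1/\ell}$. Also $M\le n^{(c+1)\log B/\ell}$. Hence
$$L\le32\,\ell^3M^6\log n\le n^{C/\ell},\qquad C=9+6(c+1)\log B .$$
The time bound follows because $M\le L$. □

Our main result is now a matter of choosing constants.

**Corollary 4.5.** Assume the **OV** conjecture. For every $0<\delta<1$ there are $\kappa>0$ and $d_0$ such that the following holds. If $d=d(n)=O(\log n)$ is computable in $O(n)$ time and $d(n)\ge d_0$ for all large $n$, then no algorithm solves $\mathbf{GT}(n,d,\varepsilon)$ in time
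$$O\Big(n^{2-\delta}\big(\log\tfrac1\varepsilon\big)^{\kappa\mu}\Big),\qquad\text{where }\mu=\min\Big\{d,\frac{\log n}{\log\log n}\Big\}.$$
This holds even when the coordinates have $O(\log n)$ bits.

*Proof.* Let $c$ be the constant that the conjecture provides for $\delta/2$, and let $C$ come from Lemma 4.4 with $\gamma=\delta/4$. Set $\kappa=\delta/(8C)$ and $d_0=\lceil8aC\rceil$.

Suppose that such an algorithm exists, and apply Lemma 4.4 with $\ell=\lfloor\mu\rfloor$. For large $n$ we have $\ell\ge d_0$ and $\mu\le2\ell$, so
$$L^{\kappa\mu}\le n^{2\kappa C}=n^{\delta/4}\qquad\text{and}\qquad L^a\le n^{1/8}.$$
In particular, the coordinates have $O(\log n)$ bits. All calls to the algorithm together take time $O(n^{\delta/4}\cdot n^{2-\delta}\cdot n^{\delta/4})=O(n^{2-\delta/2})$. The reduction itself takes time $O(n^{1+1/4+1/8}d^a)=O(n^{3/2})$. We have thus solved $\mathbf{OV}(n,\lceil c\log n\rceil)$ in time $O(n^{2-\delta/2})$, contrary to the choice of $c$. □

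**Corollary 4.6.** Assume the **OV** conjecture, and let $\delta,\eta>0$. If $d=d(n)$ is computable in $O(n)$ time, $d=\omega(1)$ and $d=O(\log n)$, then no algorithm solves $\mathbf{GT}(n,d,\varepsilon)$ in time
$$O\Big(n^{2-\delta}\big(\log\tfrac1\varepsilon\big)^{d^{1-\eta}}\Big).$$

*Proof.* We may assume $\delta,\eta<1$. Then $d^{1-\eta}$ is both $o(d)$ and $o(\log n/\log\log n)$, so it is eventually smaller than $\kappa\mu$. Apply Corollary 4.5. □

Since $d^{1/2-\eta}\le d^{1-\eta}$, this contains Corollaries 4.5 and 4.7 of [AMY] over their whole range of dimensions. It also gives the bound of their Corollary 4.3 in dimension $\Theta(\log n)$.

Our reductions are deterministic. If the conjecture is assumed for randomized algorithms, then both corollaries extend to bounded-error algorithms: repeat each call $O(\log n)$ times and take the median answer at each query.

### 4.5 Limits of the argument

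Section 4.5 of [AMY] identifies two barriers: the $\log^* n$ in the dimension and the square root in the exponent. Corollary 4.6 removes both for the Gauss transform. However, the sum (3) depends on exact counts and on cancellation between them, and an algorithm that merely detects a pair cannot supply these. Our argument therefore does not reprove the results of [Che18, SXY26] on Hopcroft's problem or closest pair. Nor does it answer the embedding question posed as Problem 4.8 in [AMY].

## 5 Comparison with algorithms for the Gauss transform

Up to a constant factor, each of the two terms in $\mu$ is matched by a known algorithm. We take $d=O(\log n)$ and coordinates of $O(\log n)$ bits.

### 5.1 Dimension at most $\log n/\log\log n$

Here $\mu=d$. The Fast Gauss Transform runs in time $n(\log\frac1\varepsilon)^{O(d)}$. Under the **OV** conjecture and for $d\ge d_0$, Corollary 4.5 shows that the exponent cannot be lowered to $\kappa d$, even if the factor $n$ is relaxed to $n^{2-\delta}$.

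### 5.2 Higher dimension

Here $\mu=\log n/\log\log n$. If $\varepsilon\ge n^{-1/4}$, then by Hoeffding's inequality, averaging over $O(\varepsilon^{-2}\log n)$ random sources answers all queries with high probability. This takes time $n^{3/2}(\log n)^{O(1)}$. If $\varepsilon<n^{-1/4}$, then $\log\frac1\varepsilon>\frac14\log n$, so direct summation takes time
$$n^2\big(\log\tfrac1\varepsilon\big)^{O(1)}\le\big(\log\tfrac1\varepsilon\big)^{O(\log n/\log\log n)}.$$
So, for randomized algorithms and $\delta<\frac12$, the exponent in the lower bound cannot grow faster than $\log n/\log\log n$.
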